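# Beyond Matcha: The Limits of Test-Time Hop Adaptation for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the connectivity of a graph changes at test time, a graph neural network (GNN) can regain accuracy by re-tuning the weights with which it mixes its hops. Matcha (Bao et al., 2025) does this without labels, but its convergence guarantee says nothing about accuracy. We determine, up to logarithmic factors, how well the task can be done for two Gaussian classes with known opposite means, identity covariance and no attribute shift. Regret is measured against the best linear $K$-hop GNN, tuned with the true labels of all $N$ nodes. We prove that every algorithm has worst-case regret $\Omega(K/N)$, already on a cycle with $N>2K$. Conversely, a label-free algorithm has regret $O(K\log^{11}N/N)$ on every graph and for every labeling. The constants depend only on the class separation. The algorithm outputs labels rather than hop weights, and is not computationally efficient. Matcha itself can be far from this limit. Consider block models just below the Kesten–Stigum threshold, with large constant degree and attribute dimension, and a frozen linear classifier. With high probability, every fixed point of Matcha has accuracy at most $\frac12+O(K^{-1/2})$, however informative the attributes are.

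## 1 Introduction

GNNs classify a node by combining its attributes with those of its neighbors. The right combination depends on the graph, so a model trained on one network may perform poorly on another even when the attribute distribution is unchanged. Test-time adaptation (TTA) tries to correct such *structure shifts* using only the unlabeled target graph.

Bao et al. (2025) trace the damage to the hop-aggregation parameters, or hop weights. For two Gaussian classes, and nodes that share one degree and one homophily, they compute the best weights and the gain from adopting them. Their algorithm Matcha searches for good weights by descending a prediction-informed clustering (PIC) loss. These results leave a gap: the gain is proved for an oracle, while the algorithm comes only with a bound on its gradients.

In this paper, we ask how closely any label-free method can follow that oracle under an arbitrary structure shift. There are reasons to expect a slow rate. The zero-one loss is nonconvex, and even a labeled evaluation on $N$ nodes has noise of order $N^{-1/2}$. Moreover, the attributes used to choose the weights are also being aggregated, and a single hub can make all predictions dependent. Nevertheless, each hop costs only polylogarithmically many additional mistakes on the whole graph.

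Our contributions, all for two known Gaussian classes without attribute shift, are:

- **An example** on which convergence of Matcha implies failure. On sparse block models with suitable parameters and a frozen classifier, all its fixed points have accuracy at most $\frac12+O(K^{-1/2})$ (Theorem 3.1).
- **A lower bound** of $\Omega(K/N)$ on the regret of every algorithm, on each regular graph of degree at least two and girth greater than $2K$ (Theorem 3.2).
- **An upper bound** that matches it up to logarithmic factors, with no assumption on the graph or the labels and no restriction on running time (Theorem 4.1). Its main tool is a median version of Stein's risk estimate for polynomial maps.

## 2 Related works

**Graph test-time adaptation.** Besides Matcha, Hsu et al. (2026) align neighborhood distributions and bound the source–target error gap of a pre-trained model. Noh and Ha (2026) estimate structure shift in block models at rate $\tilde O(N^{-1/2})$. Zhou et al. (2026) prove TTA lower bounds in a proxy-gradient oracle model. We know of no published regret bound against the best hop weights on arbitrary graphs. Baranwal (2026) relates the value of depth to the Kesten–Stigum threshold, whereas our example concerns the weights that PIC selects.

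**Compound decisions and denoising.** Without edges, our problem is the compound decision problem of Hannan and Robbins (1955). Hannan and Van Ryzin (1965) obtained regret $O(1/N)$ for it under regularity conditions. Chen et al. (2025) treat parametric threshold rules using a sinc kernel, a device that we also use. In these works, a benchmark rule for one unit does not read the other units' observations. Universal denoising permits such dependence, through sliding windows (Weissman et al., 2005) or two arbitrary denoisers (Ordentlich, 2020), but those results do not give a rate near $K/N$.

**Aggregation of estimators.** The closest fast rates are those of Bellec (2018) and Peng (2026), who combine affine estimators computed from the same data. They use squared loss and spectral conditions on the matrices. Our loss leads to nonlinear maps whose Lipschitz constants can grow with $N$. For nonlinear maps, Bellec and Zhang (2021) control the variance of Stein's estimate, while we need exponential tails. Our lemma uses random probes, as in Ramani et al. (2008). It also counts polynomial preimages on random slices, an idea related to Kane's (2017) anticoncentration argument.

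## 3 Analysis

We define regret in Subsection 3.1, show how Matcha can fail in Subsection 3.2, and give a limit for all algorithms in Subsection 3.3.

### 3.1 Preliminaries

The target graph has $N\ge3$ nodes and labels $y\in\{\pm1\}^N$. The rows of its attribute matrix $X$ are independent, with $X_i\sim\mathcal N(y_i\mu e,I_D)$. The number $\mu>0$ and the unit vector $e$ are known from the source domain. Thus
$$x:=Xe=\mu y+\xi,\qquad \xi\sim\mathcal N(0,I_N).$$
We write $\Phi,\varphi$ for the standard normal CDF and density, and set $\operatorname{sign}(0)=1$.

**Linear $K$-hop GNNs.** Let $K\ge1$ and $B_0=I$, and let $B_1,\dots,B_K$ be matrices determined by the graph. With $P_\gamma=\sum_{k=0}^K\gamma_kB_k$, the representations $z_i$ are the rows of $P_\gamma X$. The prediction is $\operatorname{sign}(z_i^\top w+b)$.

For GPRGNN (Chien et al., 2021), $B_k=\tilde A^k$, where $\tilde A$ is the symmetrically normalized adjacency matrix. For the multi-hop GCN of Bao et al., $B_k$ averages over the nodes at distance $k$.

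**Regret.** Accuracy is the expected fraction of correctly classified nodes, with the graph and $y$ fixed. Let $\mathrm{Acc}^*(y)$ be its supremum over $(\gamma,w,b)$. An algorithm $\mathcal A$ sees the graph and $X$, may randomize, and outputs labels. The minimax regret on the graph is
$$\mathcal R=\inf_{\mathcal A}\max_y\big[\mathrm{Acc}^*(y)-\mathrm{Acc}(\mathcal A;y)\big].$$
An upper bound valid for all graphs therefore covers every joint distribution of edges and labels.

### 3.2 Fixed points of Matcha can have chance accuracy

The contextual stochastic block model (CSBM) has two classes of equal size. Edges appear independently, with probability $2dh/N$ within classes and $2d(1-h)/N$ between them. Its Kesten–Stigum threshold is $d(2h-1)^2=1$.

We run Matcha with GPRGNN and a frozen softmax classifier in the correct direction $e$, with zero bias. The difference of the two predicted probabilities is $\hat y_i=\tanh(\beta z_i^\top e)$ for some $\beta>0$. The PIC loss is the intra-class share of the total variance. For two classes it equals
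$$\mathcal L_{\rm PIC}=1-\frac{\|\operatorname{Cov}(\hat y,z)\|^2}{(1-\bar y^2)\operatorname{tr}\operatorname{Cov}(z)},\tag{1}$$
where covariances are taken over nodes and $\bar y$ is the mean of $\hat y$. Matcha takes gradient steps in $\gamma$ with $\hat y$ held fixed. A *fixed point* is a nonzero $\gamma$ at which this gradient vanishes.

**Theorem 3.1 (Collapse of Matcha).** *Fix $\mu,\varepsilon>0$ and $K\ge1$, and put $\bar\kappa=e^{(\mu^2+1)/2}$. Fix $t$ and $D$ with*
$$1-\frac1{4\bar\kappa}\le t<1,\qquad D\ge2+\frac{2\bar\kappa\mu^2}{1-t}.$$
*For every sufficiently large $d$, the CSBM with $2h-1=t/\sqrt d$ has the following property with probability tending to one as $N\to\infty$. For every $\beta>0$, every fixed point correctly classifies at most a fraction $\Phi(2/\sqrt K)+\varepsilon$ of the nodes. For even $K$, fixed points exist.*

Ignoring the graph gives accuracy $\Phi(\mu)$. Taking $\mu$ and $K$ large therefore makes the shortfall arbitrarily close to $\frac12$. In particular, removing the error term from Matcha's convergence theorem would not yield an accuracy guarantee.

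The cause is the randomness of neighborhood labels, which disappears if all nodes are assumed to have the same homophily. These fluctuations move representations along $e$. The predictions follow them, and PIC rewards them as class separation.

### 3.3 A lower bound for every algorithm

**Theorem 3.2 (Lower bound).** *There is $c_\mu>0$ such that $\mathcal R\ge c_\mu K/N$ in each of the following cases:*

1. *The multi-hop GCN, on any graph where every node has the same number $d_k\ge1$ of nodes at distance $k$, for each $k\le K$.*
2. *GPRGNN, on any regular graph of degree at least two and girth greater than $2K$, such as a cycle with $N>2K$.*

The proof draws the labels uniformly at random. The graph is then useless to an algorithm, but the oracle can exploit one accidental label correlation per hop. Both theorems are proved in Appendix A.

## 4 Proposed framework

### 4.1 Leave-one-out thresholds

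Given a prior $\pi$ on labelings, let $x_{-i}$ be $x$ without its $i$-th entry and define
$$c_i=\mathbb E_\pi[y_i\mid x_{-i}],\qquad \tanh(\mu t_i^*)=c_i,\qquad \mathcal A_\pi(x)_i=\operatorname{sign}(x_i+t_i^*).\tag{2}$$
We allow $t_i^*=\pm\infty$. This is the Bayes rule for $\pi$. Our algorithm uses a least favorable prior for the regret, which depends only on $\mu$, $D$ and $B_0,\dots,B_K$.

**Theorem 4.1 (Upper bound).** *In the model of Subsection 3.1, for every graph and all matrices $B_1,\dots,B_K$, there is a prior $\pi$ such that*
$$\mathrm{Acc}(\mathcal A_\pi;y)\ \ge\ \mathrm{Acc}^*(y)-C_\mu\frac{K\log^{11}N}{N}\qquad\text{for every }y\in\{\pm1\}^N.$$
*The constant $C_\mu$ depends only on $\mu$.*

For both architectures, the worst-case regret over graphs is thus $\tilde\Theta(K/N)$ throughout the range $1\le K<N/2$.

### 4.2 A median version of Stein's estimate

Comparing two classifiers without labels requires estimating $\langle\xi,g(x)\rangle$ for a nonlinear map $g$. Stein's estimate is the trace of the Jacobian $\nabla g$. With a Gaussian probe matrix $G$, that trace is approximated by the mean eigenvalue of $G^\top\nabla g\,G$. A few large eigenvalues can distort this mean. We show that a majority of the spectrum stays near the correct value.

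Write $s_n(M)$ for the $n$-th largest singular value of $M$.

**Lemma 4.2.** *Let $P:\mathbb R^N\to\mathbb R^N$ be a polynomial map of degree at most $q$, where $q\ge2$. Let $k=2n\ge2$ and $\sigma>0$. Let $\xi\in\mathbb R^N$ and $G\in\mathbb R^{N\times k}$ have independent standard normal entries. Then*
$$\Pr\Big[\|P(\xi)\|\le\sigma,\ \ s_n\big(G^\top\nabla P(\xi)G-\langle\xi,P(\xi)\rangle I\big)>2200\,q^2\sigma\sqrt k\Big]\le5qe^{-k}.$$

The bound involves neither the dimension nor a Lipschitz constant, and it scales with the realized norm of $P(\xi)$. Similar classifiers can therefore be compared very precisely, which produces the fast rate. Proofs are in Appendix B.

## 5 Conclusion

For two known Gaussian classes, the worst-case price of adapting $K$ hops without labels is $K/N$, up to logarithmic factors. Matcha can lose almost one half in accuracy at all of its fixed points, so this failure cannot be attributed to missing labels. Whether a polynomial-time algorithm attains the optimal rate on every graph remains open.

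## References

- W. Bao, Z. Zeng, Z. Liu, H. Tong, J. He. Matcha: Mitigating graph structure shifts with test-time adaptation. ICLR, 2025.
- A. R. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- P. Bellec. Optimal bounds for aggregation of affine estimators. Ann. Statist., 2018.
- P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist., 2021.
- J. Chen, L. Lei, T. Sudijono, L. Sun, T. Xie. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.
- E. Chien, J. Peng, P. Li, O. Milenkovic. Adaptive universal generalized PageRank graph neural network. ICLR, 2021.
- J. Hannan, H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. Ann. Math. Statist., 1955.
- J. Hannan, J. Van Ryzin. Rate of convergence in the compound decision problem for two completely specified distributions. Ann. Math. Statist., 1965.
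- R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2. Cambridge, 2024.
- H. Hsu, S. Liu, H. Zhao, P. Li. Structural alignment improves graph test-time adaptation. AISTATS, 2026.
- D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. Ann. Probab., 2017.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Noh, W. Ha. A unified pairwise distribution matching framework for graph domain adaptation under structure shift. arXiv:2612.06033, 2026.
- E. Ordentlich. Denoising as well as the best of any two denoisers. arXiv:2007.05905, 2020.
- J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
- S. Ramani, T. Blu, M. Unser. Monte-Carlo SURE. IEEE Trans. Image Process., 2008.
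- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Universal discrete denoising: Known channel. IEEE Trans. Inf. Theory, 2005.
- Z. Zhou et al. On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057, 2026.

## A Theoretical analysis

### A.1 The limit of the hop representations

Index vectors by $0,\dots,K$, and let $\delta_0$ be the first basis vector. Set $T_{jk}=t^{k-j}$ for $k\ge j$ and $T_{jk}=0$ otherwise. Let $\eta_0=y$ be a uniform sign, and let $\eta_1,\dots,\eta_K\sim\mathcal N(0,1)$ and $\Xi_0,\dots,\Xi_K\sim\mathcal N(0,I_D)$, all independent. Define
$$Y=T^\top\eta,\qquad H_k=\mu Y_ke+\Xi_k.$$
Below, $W_2$ convergence means weak convergence together with convergence of second moments.

**Lemma A.1.** *After an invertible change of basis among the hops, depending only on $d$ and $K$, the empirical law of $(y_i,(\tilde A^kX)_i:k\le K)$ converges in probability in $W_2$ to a law $\nu_d$ as $N\to\infty$. As $d\to\infty$, $\nu_d$ converges in $W_2$ to the law of $(y,H_0,\dots,H_K)$.*

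*Proof.* We use local convergence of block models (van der Hofstad, 2024, Chapter 3). The empirical law of labeled neighborhoods of any fixed radius converges in probability to that of a Poisson$(d)$ branching tree. Its root has a uniform label, and each child copies its parent's label with probability $h$. Attributes are conditionally independent marks.

The entries of $\tilde A^k$ lie in $[0,1]$, and neighborhood sizes have moments bounded uniformly in $N$. Fourth moments are therefore bounded, and the convergence holds in $W_2$.

On the tree, let $n_l$ be the size of generation $l$, so that $n_l/d^l\to1$ in $L^2$. Let $\hat Y_l$ and $\hat H_l$ be the sums of its labels and of its attributes, each multiplied by $d^{-l/2}$. Given earlier generations, $\hat Y_l$ is a scaled difference of independent Poisson variables, with mean $t\hat Y_{l-1}$ and variance $n_{l-1}/d^{l-1}$. The central limit theorem gives $(y,\hat H)\Rightarrow(y,H)$. Also $\mathbb E\|\hat H_l\|^2=\mathbb E\|H_l\|^2$.

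With probability $1-e^{-\Omega(\sqrt d)}$, every node of depth at most $K$ has $d\pm d^{3/4}$ children. The complementary event is negligible in $L^2$, because the relevant fourth moments grow polynomially in $d$.

On this event, the number of length-$k$ walks from the root to a given node at depth $l$ is $c_{kl}d^{(k-l)/2}(1+o(1))$. Here $c_{kl}$ counts nonnegative $\pm1$ paths from $0$ to $l$ of length $k$. Each walk has weight $d^{-k}(1+o(1))$. The coefficient of that node in $d^{k/2}(\tilde A^kX)_{\rm root}$ is thus $d^{-l/2}(c_{kl}+o(1))$, uniformly over nodes.

Given the unlabeled tree, all $\mathbb E\langle X_j,X_{j'}\rangle$ are nonnegative. The error from generation $l$ consequently has second moment $o(1)\,\mathbb E\|\hat H_l\|^2$. Hence
$$d^{k/2}(\tilde A^kX)_{\rm root}=\sum_{l\le k}c_{kl}\hat H_l+o_{L^2}(1).$$
The matrix $(c_{kl})$ is triangular with unit diagonal, which gives the change of basis. ∎

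### A.2 Fixed points in the limit

**Lemma A.2.** *Let $t,D$ be as in Theorem 3.1. Let $a\ne0$ and $z=\sum_ka_kH_k^\top e$. Let $\rho(z)$ be $z$, $\operatorname{sign}z$, or $\tanh(rz)$ with $r>0$, and set $m_k=\mathbb E[\rho(z)H_k^\top e]$. If*
$$m\ \propto\ (DI+\mu^2T^\top T)a,\tag{3}$$
*then $\Pr[\operatorname{sign}z=y]\le\Phi(2/\sqrt K)$.*

*Proof.* Put $u=Ta$ and $u_{K+1}=0$, so that $a_j=u_j-tu_{j+1}$. Given $y$, the variable $z$ is normal with mean $y\mu u_0$ and variance
$$\sigma^2=\|a\|^2+\mu^2\sum_{j\ge1}u_j^2.$$
The accuracy is $\Phi(s)$ with $s=\mu u_0/\sigma$, so we may assume $u_0>0$. Applying Cauchy–Schwarz to $\mu u_0=\mu a_0+t\mu u_1$ gives $s^2\le\mu^2+1$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and let $J=\rho*\varphi_\sigma$. Then $J$ is odd, and
$$J'(v)=e^{-v^2/2\sigma^2}\int\cosh(vv'/\sigma^2)\,\varphi_\sigma(v')\,d\rho(v')\ \ge\ e^{-v^2/2\sigma^2}J'(0)>0.$$
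Since $d\rho$ is symmetric and unimodal, $J'$ is nonincreasing on $[0,\infty)$. Define $\kappa$ by $1+\kappa=J(\mu u_0)/(\mu u_0J'(\mu u_0))$. These two facts give
$$1\le1+\kappa\le e^{s^2/2}\le\bar\kappa.$$

Gaussian integration by parts, conditionally on $y$, gives
$$m=J(\mu u_0)\,\mu T^\top\delta_0+J'(\mu u_0)\big(a+\mu^2T^\top(u-u_0\delta_0)\big).$$
So (3) reads
$$a+\mu^2T^\top(u+\kappa u_0\delta_0)=\lambda(Da+\mu^2T^\top u).$$
Taking the inner product with $a$ shows that $\lambda>1/D$. Multiplying by $(T^\top)^{-1}$ and rearranging,
$$(T^\top)^{-1}a=\theta u+\omega u_0\delta_0,\tag{4}$$
where
$$\theta=\frac{\mu^2(1-\lambda)}{\lambda D-1},\qquad \omega=\frac{\kappa\mu^2}{\lambda D-1}=\frac{\kappa(D\theta+\mu^2)}{D-1}\ge0.$$
In coordinates, (4) says
$$u_0-tu_1=(\theta+\omega)u_0,\qquad u_{j-1}+u_{j+1}=2cu_j\quad(1\le j\le K),$$
with $c=(1+t^2-\theta)/2t$. Therefore $u_j=u_KU_{K-j}(c)$, where $U_n$ is the Chebyshev polynomial of the second kind.

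We claim that $|c|\le1$. Pairing (4) with $u$ gives $\theta\|u\|^2\le\|a\|^2\le(1+t)^2\|u\|^2$, so $c\ge-1$. If $c>1$, then $0<u_1<u_0$, and hence $\theta+\omega>1-t$. But $c>1$ also means $\theta<(1-t)^2$, which gives the contradiction
$$\theta+\omega\le(1+2\kappa)(1-t)^2+\frac{\kappa\mu^2}{D-1}\le1-t.$$

Write $c=\cos\phi$. For $0<\phi<\pi$, we have $u_j\propto\sin((K+1-j)\phi)$. The addition formula gives
$$\sin^2((K+1)\phi)\le2\sin^2(j\phi)+2\sin^2((K+1-j)\phi).$$
Summing over $1\le j\le K$ yields $Ku_0^2\le4\sum_{j\ge1}u_j^2$. This extends to $c=\pm1$ by continuity. Hence $s^2\le4/K$. ∎

### A.3 Proof of Theorem 3.1

Suppose the accuracy claim fails for arbitrarily large $d$. By Lemma A.1, we can select a sequence of realized graphs whose empirical laws converge in $W_2$ to that of $(y,H)$, each with a fixed point of accuracy above $\Phi(2/\sqrt K)+\varepsilon$.

By (1), in any basis $H_0,\dots,H_K$ of the hops, a fixed point satisfies
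$$\langle\operatorname{Cov}(\hat y,H_k),\operatorname{Cov}(\hat y,z)\rangle\operatorname{tr}\operatorname{Cov}(z)=\|\operatorname{Cov}(\hat y,z)\|^2\operatorname{tr}\operatorname{Cov}(H_k,z).\tag{5}$$
This equation is unchanged by rescaling $z$ or $\hat y$. Write the coefficients of $\beta z$ as $r_na_n$ with $\|a_n\|=1$, and replace the link function by $\rho_n(v)=\tanh(r_nv)/\min(r_n,1)$.

Along a subsequence, $a_n\to a$ and $r_n\to r\in[0,\infty]$. We have $|\rho_n(v)|\le1+|v|$. Away from zero, $\rho_n$ converges locally uniformly to a positive multiple of a link $\rho$ from Lemma A.2. The limiting score has a density, so both (5) and the accuracy pass to the limit.

In the limit, up to that positive multiple, $\operatorname{Cov}(\hat y,H_k)=m_ke$. Moreover, $a^\top m>0$ and
$$\operatorname{tr}\operatorname{Cov}(H_k,z)=\big((DI+\mu^2T^\top T)a\big)_k.$$
Thus (5) implies (3), contradicting Lemma A.2.

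For existence, Lemma A.1 shows that, for large $d$ and with probability tending to one, $\operatorname{tr}\operatorname{Cov}(z)>0$ for all $\gamma\ne0$. The update direction is then continuous. It is orthogonal to $\gamma$, because (1) is scale invariant when $\hat y$ is fixed. For even $K$, every continuous tangent field on the sphere $S^K$ has a zero. ∎

### A.4 Proof of Theorem 3.2

Let $A_k$ be the indicator matrix of pairs at distance $k$. In case 2, $A_k$ counts nonbacktracking walks of length $k$, so it is a degree-$k$ polynomial in the adjacency matrix. In both cases, therefore, the model contains all combinations of $I,A_1,\dots,A_K$, and $A_k$ has constant row sum $d_k\ge1$.

The matrices $E_k=A_k/\sqrt{Nd_k}$ are symmetric and Frobenius-orthonormal, with zero diagonal. They satisfy $\|\sum_kE_k^2\|_{\rm op}\le\sum_kd_k/N\le1$.

Draw $y$ uniformly. The posterior of $y_i$ depends only on $x_i$, so every algorithm has average accuracy at most $\Phi(\mu)$. Let the oracle use $w=e$, $b=0$ and $P_\gamma=I+Q$, where
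$$Q=\epsilon\sum_{k=1}^K(y^\top E_ky)E_k.$$
Put $p_i=y_i(Qy)_i$ and $v_i=\sum_jQ_{ij}^2$. The accuracy at node $i$ is
$$\Phi\Big(\frac{\mu(1+p_i)}{\sqrt{1+v_i}}\Big)\ge\Phi(\mu)+\mu\varphi(\mu)p_i-C(p_i^2+v_i),$$
with $C$ depending only on $\mu$. For $p_i^2+v_i\le1$ this is Taylor's theorem. Otherwise the right side is negative once $C$ is large.

Since $\mathbb E(y^\top E_ky)^2=2$, we have $\mathbb E\sum_ip_i=2\epsilon K$ and $\mathbb E\sum_iv_i=2\epsilon^2K$. Next,
$$\frac{(Qy)_i}{\epsilon}=\sum_{j,l,r\text{ distinct}}\Big(\sum_kE_k(l,r)E_k(i,j)\Big)y_jy_ly_r+2\Big(\sum_kE_k^2y\Big)_i.$$
The two parts are uncorrelated. Each cubic monomial occurs six times, so by orthonormality the first part has second moment at most $6K/N$. The second moments of the other part sum to $4\|\sum_kE_k^2\|_F^2\le4K$. Hence $\mathbb E\sum_ip_i^2\le10\epsilon^2K$, and
$$\mathbb E\,\mathrm{Acc}^*(y)\ge\Phi(\mu)+\big(2\mu\varphi(\mu)\epsilon-12C\epsilon^2\big)K/N.$$
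Choose $\epsilon=\mu\varphi(\mu)/(12C)$. ∎

## B Regret analysis

Here $L=\log N$, and constants $C$ depend only on $\mu$. We may assume $K\le N$, since otherwise Theorem 4.1 is trivial.

### B.1 Proof of Lemma 4.2

**A determinant bound.** Let $Z_k$ be a standard Gaussian $k\times k$ matrix. We claim that, for every fixed $M$,
$$\mathbb E|\det(M+\sigma Z_k)|\ge s_n(M)^n(\sigma\sqrt k/4)^n.\tag{6}$$
By orthogonal invariance, take $M$ diagonal with its singular values in decreasing order. The left side is convex and even in each diagonal entry, so setting the last $n$ entries to zero does not increase it.

Now condition on the lower right $n\times n$ block of $Z_k$. The determinant is affine in each entry, so Jensen's inequality gives the lower bound $s_n(M)^n\sigma^n\mathbb E|\det Z_n|$. By Gram–Schmidt,
$$\mathbb E|\det Z_n|=\prod_{j\le n}\mathbb E\chi_j\ge\sqrt{n!/2^n}\ge(n/2e)^{n/2},$$
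where $\chi_j$ is the norm of a standard normal vector in $\mathbb R^j$. This proves (6).

**Counting preimages.** Let $\Gamma=[\xi,G]$, and let $Z$ be an independent standard Gaussian $(k+1)\times(k+1)$ matrix. Define $\Psi:S^k\times\mathbb R\to\mathbb R^{k+1}$ by
$$\Psi(a,\lambda)=\Gamma^\top P(\Gamma a)+\sigma Za-\lambda a.$$
Bézout's theorem bounds the number of nonsingular solutions of a square polynomial system by the product of its degrees. Including the equation $\|a\|^2=1$, each point has at most $2q^{k+1}$ nonsingular preimages. By the area formula,
$$\int|\operatorname{Jac}\Psi|\,\mathbf 1\{\|\Psi\|\le R\}\,da\,d\lambda\le2q^{k+1}\frac{|S^k|R^{k+1}}{k+1}.$$
By rotational invariance, the expected integrand does not depend on $a$. We evaluate it at the first basis vector $\delta_0$.

Write $J=G^\top\nabla P(\xi)G$ and $s=\langle\xi,P(\xi)\rangle$. Let $Z'$ be the lower right $k\times k$ block of $Z$. Then
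$$\Psi(\delta_0,\lambda)=(s-\lambda,\ G^\top P(\xi))+\sigma Z\delta_0,\qquad \partial_\lambda\Psi=-\delta_0.$$
Consequently,
$$\mathbb E\int|\det(J-\lambda I+\sigma Z')|\,\mathbf 1\{\|\Psi(\delta_0,\lambda)\|\le R\}\,d\lambda\le\frac{2(qR)^{k+1}}{k+1}.\tag{7}$$

**The tail bound.** Set $R=6\sigma\sqrt k$ and $\Delta=2200q^2\sigma\sqrt k$. Let $\mathcal B$ be the event that $\|G^\top P(\xi)\|\le3\sigma\sqrt k$ and $s_n(J-sI)>\Delta$.

The event $\|Z\delta_0\|\le2\sqrt k$ has probability at least $\frac12$ and is independent of $(\Gamma,Z')$. On its intersection with $\mathcal B$, every $\lambda$ with $|\lambda-s|\le\sigma\sqrt k$ satisfies $\|\Psi(\delta_0,\lambda)\|\le R$ and $s_n(J-\lambda I)\ge\Delta/2$.

By (6), the left side of (7) is at least $\Pr[\mathcal B]\,\sigma\sqrt k\,(\Delta\sigma\sqrt k/8)^n$. Hence
$$\Pr[\mathcal B]\le\frac{12q}{k+1}\Big(\frac{288}{2200}\Big)^n\le4qe^{-k}.$$
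Finally, the event that $\|P(\xi)\|\le\sigma$ and $\|G^\top P(\xi)\|>3\sigma\sqrt k$ has probability at most $\Pr[\chi_k>3\sqrt k]\le e^{-2k}$. ∎

### B.2 Reduction to finitely many thresholds

Let $\zeta$ be an auxiliary independent standard normal variable, and set $a_0=\min(1,\mu/(2\sqrt L))$.

**Lemma B.1.** *There are $M\le e^{CKL}$ families of thresholds $(t_i^m)_{i\le N}$, indexed by $m\le M$, with two properties. Each $t_i^m$ is affine in $(x_{-i},\zeta)$, with $\|\nabla_xt_i^m\|\le1/a_0$. For every $y$, there is an index $W(y)$ such that the rule $\operatorname{sign}(x_i+t_i^{W(y)})$ has accuracy at least $\mathrm{Acc}^*(y)-C/N$.*

*Proof.* We may take $\|w\|=1$ and $\varsigma=w^\top e\ge0$. We may also assume that every row $P_i$ of $P_\gamma$ is nonzero: replacing $(\gamma_0,b)$ by $(\gamma_0+\epsilon^2,b+\epsilon)$ achieves this and preserves accuracy as $\epsilon\downarrow0$.

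Put $U_i=P_i/\|P_i\|$ and $\beta_i=b/\|P_i\|$. Node $i$ is correct with probability
$$\Phi\big(y_i(\varsigma\mu\langle U_i,y\rangle+\beta_i)\big).$$
Group parameters by how $\varsigma$, all $U_{ij}$ and all $\beta_i$ compare with the grid points $r\in N^{-2}\mathbb Z\cap[-N^2,N^2]$. Apart from $\varsigma$, a group is determined by the signs of
$$P_{ij},\qquad b,\qquad P_{ij}^2-r^2\|P_i\|^2,\qquad b^2-r^2\|P_i\|^2.$$
These are $O(N^6)$ polynomials of degree at most two in $K+2$ variables. Any $s$ such polynomials in $p\le s$ variables realize at most $(Cs)^p$ vectors in $\{-,0,+\}^s$ (Pollack and Roy, 1993). There are thus at most $e^{CKL}$ groups.

Within a group, either the arguments of $\Phi$ differ by at most $C/N$, or the $\beta_i$ have one sign and exceed $N^2$ in absolute value. In both cases the accuracies differ by at most $C/N$, for every $y$. Keep one representative per group.

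For a representative, set $\alpha=\varsigma U_{ii}$ and $\bar\alpha=\max(|\alpha|,a_0)$. Define
$$t_i=\frac1{\bar\alpha}\Big(\varsigma\sum_{j\ne i}U_{ij}x_j+\beta_i+\sqrt{1-\varsigma^2}\,\zeta\Big).$$
The gradient bound is immediate. Write $y_i\bar\alpha t_i\sim\mathcal N(v,1-\alpha^2)$. The representative has accuracy $\Phi(\alpha\mu+v)\le\Phi(s)$, where $s=|\alpha|\mu+v$. The threshold rule has accuracy $\Phi(s')$, where
$$s'=\frac{s+(\bar\alpha-|\alpha|)\mu}{\sqrt{1+\bar\alpha^2-\alpha^2}}.$$
If $|\alpha|\ge a_0$, then $s'=s$. Otherwise the denominator lies between $1$ and $1+a_0(a_0-|\alpha|)$, so $s'\ge s$ whenever $s\le\mu/a_0$. If $s>\mu/a_0$, then $s'\ge s/\sqrt2\ge\sqrt{2L}$, and the error is at most $1/N$. ∎

### B.3 Comparing two threshold families

Fix $\zeta$; all bounds below are uniform in its value. With $\Lambda=4\mu L/\pi$, define
$$f(t)=\frac{\Phi(t-\mu)-\Phi(-t-\mu)}2,\qquad \psi(u)=\frac{\sin\Lambda u}{\pi\varphi(\mu)u}.$$
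Set $f_i^m=f(t_i^m)$ and
$$g_i^{m,m'}(x)=\psi(x_i)\big(f_i^m-f_i^{m'}\big).$$
On the real line, $|f|\le\frac12$ and $|\psi|\le CL$.

Let $\tau=2\log(MN)$, and let $k=2n$ be the least even integer at least $4\tau$. Then $k\le CKL$. Draw an independent standard Gaussian matrix $G\in\mathbb R^{N\times k}$.

**Lemma B.2.** *For every $y$, with probability at least $1-C/N^2$, all the maps $g=g^{m,m'}$ satisfy*
$$s_n\big(G^\top\nabla g(x)G-\langle x-\mu y,g(x)\rangle I\big)\le CL^4\sqrt k\,(\|g(x)\|+1).\tag{8}$$

*Proof.* Fix a pair $m,m'$. We cover almost all of the Gaussian mass by regions on which $g$ is nearly polynomial.

Let $r=\sqrt{2\log(12N)}$. Let $S$ be the set of $h\in\mathbb R^N$ such that, for every $i$,
$$|h_i|,\quad a_0|\langle\nabla_xt_i^m,h\rangle|,\quad a_0|\langle\nabla_xt_i^{m'},h\rangle|\ \le r.$$
This set is symmetric and convex, with Gaussian measure at least $\frac12$.

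We use the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). By symmetry of $S$, a translate $v+S$ has measure at least $e^{-\|v\|^2/2}/2$. A maximal family of disjoint translates with $\|v\|\le\sqrt{2\tau}$ therefore has at most $2e^\tau$ members. By maximality, the sets $v+2S$ cover the ball of that radius.

Gaussian isoperimetry says that the $\sqrt{2\tau}$-neighborhood of a set of measure at least $\frac12$ has measure at least $1-e^{-\tau}$. With at least that probability, $\xi$ lies in one of the sets $v+3S$.

Fix a center $v$, a point $h\in3S$ and a coordinate vector $\delta_j$. For complex $|z|\le2$ and $|\vartheta|\le1$, evaluate $g_i$ at $\mu y+v+z(h+\vartheta\delta_j)$. The arguments of $\psi$ and $f$ have imaginary parts at most $CL$ in absolute value. Both functions are entire, with
$$|\psi(u)|\le C\Lambda e^{\Lambda|\operatorname{Im}u|},\qquad |f(u)|\le1+|\operatorname{Im}u|\,e^{(\operatorname{Im}u)^2/2}.$$
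Thus $|g_i|\le e^{CL^2}$ at these points.

Let $P_v$ be the degree-$q$ Taylor polynomial of $g(\mu y+\cdot)$ at $v$. Cauchy's estimate in $z$ bounds each coordinate of the remainder at $z=1$ by $2^{-q}e^{CL^2}$. This is at most $N^{-10}$ for a suitable $q\le CL^2$. Cauchy's estimate in $\vartheta$ gives the same bound for each partial derivative. Hence on $v+3S$, the maps differ by at most $N^{-9}$ in norm, and their Jacobians by at most $N^{-9}$ in operator norm.

Apply Lemma 4.2 to every $P_v$ and every $\sigma\in\{1,2,4,\dots\}$ up to $2(\sup\|g\|+1)$. There are at most $CL$ scales. Over all pairs, the total failure probability is at most
$$M^2\big(e^{-\tau}+2e^\tau\cdot CL\cdot5qe^{-k}\big)\le C/N^2.$$
By Markov's inequality, $\|G\|_F^2+\|\xi\|^2\le N^9$ except with probability $C/N^2$.

On the remaining event, choose $v$ with $\xi\in v+3S$, and the least scale $\sigma\ge\|g(x)\|+1$. Then $\|P_v(\xi)\|\le\sigma$, so Lemma 4.2 gives the required bound for $P_v$. Replacing $P_v$ by $g$ changes the matrix by at most $2$ in operator norm, which proves (8). ∎

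### B.4 Proof of Theorem 4.1

**Reduction to a prior.** The components of $X$ orthogonal to $e$ are independent noise. An algorithm is therefore described by its probabilities of predicting $+1$ given $x$. These functions form a convex, weak-* compact set, and regret is affine and continuous on it.

There are finitely many labelings, so the minimax theorem supplies a saddle point. Its algorithm is Bayes for its prior. The Bayes rule (2) is unique up to null sets, because $x_i=-t_i^*$ has probability zero. It suffices to bound the average regret of $\mathcal A_\pi$ under $y\sim\pi$, for every $\pi$.

Fix $\pi$ and $\zeta$, and let $W=W(y)$. Let $\mathcal E$ be the expected number of mistakes of $\mathcal A_\pi$ minus that of the threshold rule $W$. We will show that $\mathcal E\le CKL^{11}$. Averaging over $\zeta$ and applying Lemma B.1 then finishes the proof.

**Strong convexity.** Given $y$ and $x_{-i}$, a threshold $t$ makes an error with probability
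$$\Phi(-\mu-y_it)=a(t)-y_if(t),\qquad a(t)=\frac{\Phi(t-\mu)+\Phi(-t-\mu)}2.$$
Since $f'(t)=\varphi(\mu)e^{-t^2/2}\cosh\mu t>0$, we can write $a=F\circ f$. Direct differentiation gives
$$F'(f(t))=\tanh\mu t,\qquad F''(f(t))=\frac{\mu e^{t^2/2}}{\varphi(\mu)\cosh^3\mu t}\ge2\lambda_\mu$$
for some $\lambda_\mu>0$. Both $F$ and $F'$ extend continuously to $t=\pm\infty$.

Put $f_i^*=f(t_i^*)$, so that $F'(f_i^*)=c_i$, and let $\varrho^2=\mathbb E\|f^W-f^*\|^2$. Strong convexity and the identity $\mathbb E[(y_i-c_i)f_i^*]=0$ give
$$\mathcal E\le\sum_i\mathbb E\big[(y_i-c_i)f_i^W\big]-\lambda_\mu\varrho^2.\tag{9}$$

**A second posterior sample.** Draw $y'$ from the posterior given $x$, conditionally independently of $y$. Set $W'=W(y')$ and $g=g^{W,W'}$. The pairs $(y,x)$ and $(y',x)$ have the same law.

Fix $x_{-i}$, and let $\nu$ be the posterior of $y$ given $x_{-i}$. When $y_i\ne y_i'$, the conditional density of $(y,y',x_i=u)$ is $\nu(y)\nu(y')p_{c_i}(u)$, where
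$$p_c(u)=\frac{e^{-\mu^2/2}\varphi(u)}{\cosh\mu u+c\sinh\mu u}.$$
Therefore
$$\mathbb E\big[(y_i-y_i')g_i(x)\mid x_{-i}\big]=2\,\mathbb E\big[(y_i-c_i)f_i^W\mid x_{-i}\big]\int\psi\,p_{c_i}.\tag{10}$$

For $|c|\le1$ and $|\operatorname{Im}u|\le\pi/(4\mu)$, the denominator of $p_c$ has real part at least $e^{-\mu|\operatorname{Re}u|}/\sqrt2$. Shifting the contour gives the Fourier bound $|\hat p_c(\omega)|\le Ce^{-\pi|\omega|/(4\mu)}$. Since $p_c(0)=\varphi(\mu)$, uniformly in $c$,
$$\int\psi\,p_c=\frac1{2\pi\varphi(\mu)}\int_{-\Lambda}^{\Lambda}\hat p_c(\omega)\,d\omega=1+O(1/N).$$
Summing (10) over nodes yields
$$\sum_i\mathbb E\big[(y_i-c_i)f_i^W\big]\le\tfrac12\,\mathbb E\langle y-y',g(x)\rangle+C.\tag{11}$$

**Intersecting two majorities.** Apply Lemma B.2 to both $(y,x)$ and $(y',x)$, with the same independent $G$. The lemma covers all pairs of indices, so it covers $(W,W')$.

With probability at least $1-C/N^2$, each of the two resulting matrices is bounded by the right side of (8) on a subspace of dimension $n+1$. Two such subspaces of $\mathbb R^{2n}$ share a unit vector. The matrices differ by $\mu\langle y-y',g(x)\rangle I$, so
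$$|\langle y-y',g(x)\rangle|\le CL^4\sqrt k\,(\|g(x)\|+1).$$
On the exceptional event the left side is at most $CNL$, which contributes at most $C$ to its expectation.

Finally, $f^*$ is a function of $x$, and $(W,x)$ and $(W',x)$ have the same law. The triangle inequality gives
$$\mathbb E\|g(x)\|\le CL\,\mathbb E\|f^W-f^{W'}\|\le2CL\varrho.$$
Substituting into (11) and (9), and maximizing over $\varrho$,
$$\mathcal E\le CL^4\sqrt k\,(L\varrho+1)-\lambda_\mu\varrho^2\le CL^{10}k\le CKL^{11}.\qquad∎$$

## C Limitations

**Model.** The results concern two Gaussian classes, known attribute distributions and linear aggregation. They do not cover attribute shifts or nonlinear featurizers.

**Computation.** The algorithm of Theorem 4.1 uses a prior on $2^N$ labelings, and its predictions need not come from a single vector of hop weights. We have not optimized the exponent of the logarithm.

**Scope of the example.** Theorem 3.1 needs large degree and dimension. It describes every point at which Matcha can settle, but does not assert convergence or exclude a benefit from early stopping. It is therefore consistent with the empirical gains reported by Bao et al. (2025).
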